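# Limiting Violation of a Smoothing Newton Method for Unsolvable Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

Li and Che treat the generalized nonlinear complementarity problem over a polyhedral cone by a Newton method for a smoothed penalized Fischer-Burmeister system. We ask what this method computes when the problem has no solution. We consider monotone problems over a pointed cone whose first mapping is a diffeomorphism, and affine problems of $P_0$ type, in both cases with independent equality constraints. For these problems the merit function always tends to zero, so the stopping test is always passed. In the monotone case, the constraint violation converges to the unique vector of least $\ell_3$-norm in the closure of the feasible shifts, and the rescaled iterates yield a certificate of this minimum. In the affine case we impose a nullity condition that holds for all row or column sufficient matrices. Then the violation converges, and its limit is zero exactly when a solution exists. Over the orthant, this condition cannot be weakened within classes of $P_0$ problems invariant under signed diagonal scaling and changes of the constant terms. We also obtain a Lipschitz error bound under column sufficiency and a theorem of the alternative under the nullity condition.

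## 1. Introduction

Let $F,G:R^n\to R^n$ be continuously differentiable, and let $A\in R^{s\times n}$ and $B\in R^{t\times n}$. The generalized nonlinear complementarity problem (GNCP) asks for $x$ with

$$F(x)\in\mathcal K,\qquad G(x)\in\mathcal K^\circ,\qquad F(x)^\top G(x)=0,\tag{1.1}$$

where $\mathcal K=\{u: Au\ge0,\ Bu=0\}$ and $\mathcal K^\circ=\{A^\top\lambda+B^\top\mu:\lambda\ge0\}$. The linear complementarity problem (LCP) is the case $A=\mathrm{Id}$, $t=0$, $F(x)=x$, $G(x)=Mx+q$.

Wang et al. [1] and Zhang et al. [2] solved (1.1) through the Fischer function and its smoothing. Li and Che [3] started from the penalized function of Chen et al. [4] and smoothed both of its terms:

$$\phi_\alpha(\epsilon,a,b)=a+b-\sqrt{a^2+b^2+2\epsilon^2}+\frac\alpha4\Big(a+\sqrt{a^2+4\epsilon^2}\Big)\Big(b+\sqrt{b^2+4\epsilon^2}\Big),\qquad\alpha>0.\tag{1.2}$$

Their convergence theory concerns accumulation points, and their experiments stop when the merit function falls below $10^{-6}$.

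Smoothing the penalty has a side effect. If $\alpha=0$ or $\epsilon=0$, then $b<0$ implies $\phi_\alpha\le b$, so a small residual means a small violation. For (1.2), however,

$$\lim_{\epsilon\to0}\phi_\alpha\Big(\epsilon,\frac{\beta^2}{\alpha\epsilon^2},-\beta\Big)=0\qquad\text{for every }\beta>0.\tag{1.3}$$

A large variable can thus hide any violation by its partner. This leads to our question: *when the merit function tends to zero, which violation remains, and what does it say about the problem?*

For monotone problems, under assumption (M) below, the remaining violation is the least possible one in the $\ell_3$-norm, whatever $\alpha$ and the starting point are (Theorem 3.3). For affine problems of $P_0$ type, a condition on nullities guarantees that the violation has a limit, which vanishes exactly when the problem is solvable (Theorem 3.6). Over the orthant, the condition is sharp up to signed diagonal scaling and changes of the constant terms (Theorem 3.7). These results hold for every sequence that drives the merit function to zero, and the algorithm of [3] always generates such a sequence under these assumptions (Theorem 4.2).

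The closest earlier results concern Euclidean shifts. The idea that a divergent iteration reveals a least displacement goes back to Pazy [5]. Chiche and Gilbert [6] and Dai and Zhang [7] showed that the augmented Lagrangian method finds the least Euclidean shift of an infeasible convex program. Liao-McPherson and Kolmanovsky [8] detect infeasibility of convex quadratic programs by placing a penalized Fischer-Burmeister solver inside a proximal loop. Andersen and Ye [9] obtain certificates for monotone problems from a homogeneous embedding. Explicit Tikhonov terms were used in [10, 11] to avoid strict feasibility. The method studied here has no outer loop, embedding or Tikhonov term, and our affine results do not require monotonicity.

For the LCP, Lemke's method decides solvability when $M$ is a $P_0$-matrix for which feasibility implies solvability [12]. Kojima et al. [13] treated column sufficient matrices and proved that the general $P_0$ problem is NP-complete. Fukuda and Terlaky [14] gave a theorem of the alternative for sufficient matrices, and Ma et al. [15] recently used an embedding that solves such a problem or proves it infeasible. Our class contains all row sufficient and all column sufficient matrices [16], together with matrices covered by none of these results (Example 5.2). Its defining identity was proved for symmetric and skew-symmetric matrices by Brijder and Hoogeboom [17], in a combinatorial setting.

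Section 2 states the assumptions and two basic lemmas. Section 3 determines the limiting violation, and Section 4 applies the results to the algorithm. Examples and conclusions follow in Sections 5 and 6.

We write $\mathcal N(\cdot)$ for the null space. For $w=(a,b)\in R^s\times R^s$, we call $(a_i,b_i)$ the $i$th *pair* of $w$, and we set $\tilde w=(b,a)$ and $\chi(w)=a^\top b$. Squares, square roots, signs and $w_\pm=\max\{\pm w,0\}$ are taken componentwise. The letter $c$ denotes positive constants independent of the point or iterate under consideration.

## 2. Preliminaries

Let $y=(x,\lambda,\mu)\in R^{n+s+t}$ and $z=(\epsilon,y)\in\Omega=R_{++}\times R^{n+s+t}$. Put

$$w(y)=(AF(x),\lambda),\qquad e(y)=\big(BF(x),\ G(x)-A^\top\lambda-B^\top\mu\big).$$

Let $\Phi_\alpha(\epsilon,w)$ be the vector obtained by applying (1.2) to each pair of $w$. The system and the merit function of [3] are

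$$H_\alpha(z)=\big(\epsilon,\ \Phi_\alpha(\epsilon,w(y)),\ e(y)\big),\qquad T_\alpha(z)=\tfrac12\|H_\alpha(z)\|^2 .$$

We use the sets

$$\mathcal G=\{w(y):e(y)=0\},\qquad \mathcal C=\{w\ge0:\chi(w)=0\},\qquad Z_r=\{z\in\Omega:\|H_\alpha(z)\|\le r\}.$$

The GNCP is solvable if and only if $\mathcal G$ meets $\mathcal C$.

*Definition 2.1.* The *violation* at $y$ is $v(y)=w(y)_-$. A sequence $\{z^k\}\subset\Omega$ is *vanishing* if $T_\alpha(z^k)\to0$. A shift $\nu\in R^{2s}$ is *feasible* if $\mathcal G+\nu$ meets $R^{2s}_+$. The solution set of the *shifted problem* is

$$S(\nu)=\{y:e(y)=0,\ w(y)+\nu\in\mathcal C\}.$$

For $A=\mathrm{Id}$ and $t=0$, the shift $\nu=(\nu',\nu'')$ replaces $F,G$ by $F+\nu'$, $G+\nu''$.

Our first assumption describes the monotone case.

**(M)** $F$ is a diffeomorphism of $R^n$, the matrix $F'(x)^\top G'(x)$ is positive semidefinite for all $x$, $B$ has full row rank, and $\mathcal N(A)\cap\mathcal N(B)=\{0\}$.

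Now let $F$ and $G$ be affine. Denote the linear parts of $w$ and $e$ by $W=\binom{W_1}{W_2}$ and $E$, and put $L=W\mathcal N(E)$.

**(P)** $F$ and $G$ are affine, and $\binom{D_1W_1+D_2W_2}{E}$ is nonsingular for all positive definite diagonal $D_1,D_2$.

Equivalently, $W$ is injective on $\mathcal N(E)$, and

$$(a,b)\in L,\quad \operatorname{sign}a=-\operatorname{sign}b\quad\Longrightarrow\quad a=b=0.\tag{2.1}$$

Under (P), $E$ is surjective, $\mathcal G$ is a translate of $L$, and $\operatorname{dist}(w(y),\mathcal G)\le c\|e(y)\|$.

For $I\subseteq\{1,\dots,s\}$, define

$$U_I=\{(a,b):a_i=0\ (i\notin I),\ b_i=0\ (i\in I)\},\qquad\mathcal C_I=U_I\cap R^{2s}_+ .$$

Thus $\mathcal C=\bigcup_I\mathcal C_I$. Let $V_I$ be the square matrix whose $i$th row, for $i\le s$, is that of $W_2$ if $i\in I$ and that of $W_1$ otherwise, and whose remaining rows are those of $E$. Under (P), $W$ maps $\mathcal N(V_I)$ bijectively onto $L\cap U_I$. Two further assumptions will be used together with (P).

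**(N)** For every $I$, $\ \dim\mathcal N(V_I)=\min\{|I\triangle J|:\det V_J\ne0\}$.

**(CS)** If $(a,b)\in L$ and $a_ib_i\le0$ for all $i$, then $a_ib_i=0$ for all $i$.

For the LCP, (P) says that $M$ is a $P_0$-matrix and (CS) says that $M$ is column sufficient. With $\det M_{\emptyset\emptyset}=1$, condition (N) reads

$$\dim\mathcal N(M_{II})=\min\{|I\triangle J|:\det M_{JJ}\neq0\}\qquad\text{for all }I.\tag{2.2}$$

We recall two facts about polyhedra.

**Lemma 2.2** (see [18, 19]). *(a) If polyhedra $P_1,P_2$ intersect, then $\operatorname{dist}(u,P_1\cap P_2)\le c\,[\operatorname{dist}(u,P_1)+\operatorname{dist}(u,P_2)]$ for all $u$.*

*(b) Suppose that the graph of a multifunction $\mathcal S$ is a finite union of polyhedra and $\mathcal S(\bar u)\neq\emptyset$. Then $\operatorname{dist}(y,\mathcal S(\bar u))\le c\|u-\bar u\|$ for all $u$ near $\bar u$ and all $y\in\mathcal S(u)$.*

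The next lemma is the basis of the paper. Throughout, $\tau=1/(\alpha\epsilon^2)$.

**Lemma 2.3.** *For every $\epsilon>0$ and $w\in R^{2s}$, there are $\omega\in\mathcal C$ and $h\in R^{2s}$ such that*

$$w=\tau\tilde\omega^2-\omega+h,\qquad\|h\|_\infty\le2\|\Phi_\alpha(\epsilon,w)\|_\infty+3\epsilon+\alpha\epsilon^2.\tag{2.3}$$

*Proof.* It suffices to treat one pair, and by symmetry we assume $a\ge b$. Put $g=\epsilon\sqrt{\alpha a_+}$ and $\omega=(0,g)$, so that $h=(-a_-,b+g)$.

Let $p(u)=(u+\sqrt{u^2+4\epsilon^2})/2$. The penalty in (1.2) equals $\alpha p(a)p(b)$. The function $p$ is increasing, and

$$p(0)=\epsilon,\qquad p(u)p(-u)=\epsilon^2,\qquad u_+\le p(u)\le u_++\epsilon.$$

Write $\phi=\phi_\alpha(\epsilon,a,b)$. We distinguish three cases.

(1) Let $a\le0$. Then $\phi\le2b+\alpha\epsilon^2$ and $\|h\|_\infty=|b|$, which gives the bound.

(2) Let $b\ge0$. Then $\phi\ge(2-\sqrt2)b-\sqrt2\epsilon+\alpha a\epsilon$. Since $g\le(\alpha a\epsilon+\epsilon)/2$, we get

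$$b+g\le\frac{|\phi|+\sqrt2\epsilon}{2-\sqrt2}+\frac\epsilon2\le2|\phi|+3\epsilon.$$

(3) Let $a>0>b=-\beta$. Then

$$\phi=-\beta-\zeta+\frac{\alpha\epsilon^2p(a)}{p(\beta)},\qquad 0\le\zeta=\sqrt{a^2+\beta^2+2\epsilon^2}-a\le\frac{\beta^2+2\epsilon^2}{2a},\tag{2.4}$$

and $g^2\le\alpha\epsilon^2p(a)\le g^2+\alpha\epsilon^3$. If $g\le\beta$, then $p(\beta)\ge\max\{g,\epsilon\}$, so $\phi\le g-\beta+\alpha\epsilon^2$. If $g>\beta+\epsilon$, then $p(\beta)\le g$ and $\zeta\le g^2/a=\alpha\epsilon^2$, so $\phi\ge g-\beta-\alpha\epsilon^2$. Otherwise $0<g-\beta\le\epsilon$. In each case $|g-\beta|$ obeys the bound. □

Formula (2.4) also proves (1.3), even when a fixed number is added to $\beta^2/(\alpha\epsilon^2)$.

From now on, $\omega$ and $h$ refer to $w=w(y)$. Since $\omega$ and $\tilde\omega$ have disjoint supports, on each set $Z_r$ we have

$$\|v(y)-\omega\|\le\|h\|\le c\|H_\alpha(z)\|.\tag{2.5}$$

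**Lemma 2.4.** *Under (P), condition (N) holds if and only if, for every $I$,*

$$d\in L\cap U_I,\quad g\in L+U_I,\quad\operatorname{sign}g=\operatorname{sign}\tilde d\quad\Longrightarrow\quad d=0.\tag{2.6}$$

*In particular, (P) and (CS) imply (N).*

*Proof.* The determinant in (P) has constant sign, and each $V_J$ is a limit of matrices of that form. Hence no two of the numbers $\det V_J$ have opposite signs. By multilinearity, they are not all zero.

Fix $I$ and positive numbers $\delta_1,\dots,\delta_s$. Let the $i$th row of $K$ be $\delta_i$ times that of $V_{I^c}$ for $i\le s$, and let its other rows be zero. Then

$$\det(V_I+\theta K)=\sum_J\theta^{|I\triangle J|}\Big(\prod_{i\in I\triangle J}\delta_i\Big)\det V_J .$$

There is no cancellation, so the order of vanishing at $\theta=0$ is the right side of (N).

Let $m=\dim\mathcal N(V_I)$. In suitable bases of the domain and the target, $V_I=\operatorname{diag}(\mathrm{Id},0_m)$. The determinant is then a nonzero multiple of $\theta^m\det K_{22}+O(\theta^{m+1})$, where $K_{22}$ is the lower right block of $K$. Thus (N) holds at $I$ exactly when $Ky=V_Iy'$ has no solution with $0\ne y\in\mathcal N(V_I)$.

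Put $d=Wy$, and obtain $g$ from $\tilde d$ by multiplying the $i$th pair by $\delta_i$. The equation $Ky=V_Iy'$ says that $Ey'=0$ and $g-Wy'\in U_I$. Every $g$ with the signs of $\tilde d$ arises for some choice of the $\delta_i$. This proves the equivalence.

Finally, suppose that (2.6) fails, and choose $u\in U_I$ with $u-g\in L$. For large $\theta$, the vector $\theta d+u-g\in L$ has a negative product in each pair where $d$ is nonzero, and a zero product in all other pairs. So (CS) fails. □

The $P_0$ property and (2.2) are invariant under transposition. Hence row sufficient matrices also satisfy (P) and (N).

## 3. Limiting Violation and Nullity Conditions

We begin with the monotone case. Put $f(y)=(\mu,F(x))$. Under (M), the mapping $G\circ F^{-1}$ is monotone. Substituting the definition of $e$ gives

$$\chi(w-w')+(e-e')^\top(f-f')\ge0,\tag{3.1}$$

where unprimed and primed quantities are evaluated at arbitrary points $y$ and $y'$. With $g=w'-h$, formula (2.3) and $\chi(\omega)=\chi(\tilde\omega^2)=0$ yield

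$$\chi(w-w')=-\tau\langle\omega^2,\omega+g\rangle+\langle\tilde\omega,g\rangle+\chi(g).\tag{3.2}$$

Consequently,

$$\|\omega\|_3^3+\langle\omega^2,g\rangle\le\alpha\epsilon^2\big[\langle\tilde\omega,g\rangle+\chi(g)+(e-e')^\top(f-f')\big].\tag{3.3}$$

**Lemma 3.1.** *Under (M), on each set $Z_r$ we have $\|\omega\|\le c$ and $\|w\|+\|f\|\le c(1+\tau\|\omega\|^2)$.*

*Proof.* The mapping $e$ has a continuous right inverse $Y$. Indeed, given $(e_1,e_2)$, take

$$x=F^{-1}(B^+e_1),\qquad(\lambda,\mu)=[A^\top\ B^\top]^+(G(x)-e_2),$$

where $^+$ denotes the pseudoinverse and both matrices have full row rank.

Choose $y'=Y(e)$ in (3.3). Then $e'=e$ and $g$ is bounded, so $\|\omega\|_3^3\le c(1+\|\omega\|^2)$. Hence $\omega$ is bounded. The estimate for $w$ follows from (2.3).

If $f\neq0$, choose $y'=Y(e+f/\|f\|)$, which is also bounded. By (3.1) and (3.2),

$$\|f\|\le\|f'\|+\chi(w-w')\le c(1+\tau\|\omega\|^2).\qquad\square$$

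**Theorem 3.2.** *Under (M) or (P), $H_\alpha$ is a diffeomorphism of $\Omega$ onto itself. In particular, $\inf T_\alpha=0$, whether or not the GNCP is solvable.*

*Proof.* A proper local diffeomorphism of $\Omega$ into itself is a covering map, and so it is a diffeomorphism because $\Omega$ is convex. We verify the two properties.

For $\epsilon>0$, both $\partial\phi_\alpha/\partial a$ and $\partial\phi_\alpha/\partial b$ are positive. Thus $H_\alpha'(z)$ is nonsingular under (P). Under (M), let $H'_\alpha(z)\Delta z=0$ and put $\Delta a=AF'(x)\Delta x$. Then $\Delta\epsilon=0$, $BF'(x)\Delta x=0$, and $\operatorname{sign}\Delta a=-\operatorname{sign}\Delta\lambda$, while

$$\Delta a^\top\Delta\lambda=\Delta x^\top F'(x)^\top G'(x)\Delta x\ge0.$$

Hence $\Delta a=\Delta\lambda=0$. The rank assumptions give $\Delta x=0$ and then $\Delta\mu=0$.

Next, let $H_\alpha(z^k)$ stay in a compact subset of $\Omega$. Then $\tau_k$ is bounded and bounded away from zero. We must show that $\{y^k\}$ is bounded. Under (M), this follows from Lemma 3.1.

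Under (P), suppose that $\|y^k\|\to\infty$. Since $e(y^k)$ is bounded, $w^k=w(y^k)$ is unbounded. By (2.3), along a subsequence each pair of $w^k$ either stays bounded or has one entry tending to $+\infty$ and the other to $-\infty$. Let $U$ be the coordinate subspace of the pairs of the second kind. The distances from $w^k$ to $L$ and to $U$ are bounded, and hence so is the distance to $L\cap U$. For large $k$, the nearest point of $L\cap U$ contradicts (2.1). □

**Theorem 3.3.** *Assume (M), and let $\mathcal D$ be the closure of the set of feasible shifts. Then $\|\cdot\|_3$ has a unique minimizer $\nu^*$ on $\mathcal D$, and the following statements hold.*

*(a) Every vanishing sequence satisfies*

$$v(y^k)\to\nu^*,\qquad\alpha(\epsilon^k)^2w(y^k)\to(\tilde\nu^*)^2,\qquad\operatorname{dist}(w(y^k)+\nu^*,\mathcal C)\to0.\tag{3.4}$$

*(b) For all $w\in\mathcal G$, $\ \langle(\nu^*)^2,w\rangle\le-\|\nu^*\|_3^3$. Thus, if $\nu^*\ne0$, the vector $(\nu^*)^2\ge0$ certifies infeasibility.*

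*(c) If the GNCP is solvable, then $\nu^*=0$ and $\|v(y)\|\le c\|H_\alpha(z)\|$ on $Z_1$.*

*Proof.* Along a vanishing sequence, $\omega^k$ is bounded. Let $\nu\ge0$ be one of its accumulation points. Fix $y'$ and pass to the limit in (3.3). Since $(\epsilon^k)^2f(y^k)$ is bounded by Lemma 3.1, we obtain

$$\langle\nu^2,\nu+w(y')\rangle\le c\|e(y')\|\qquad\text{for all }y',\tag{3.5}$$

with $c$ independent of $y'$.

Let $\nu'$ be an accumulation point obtained from the same or any other vanishing sequence, and let $y'$ run through the corresponding subsequence. Since $w(y')\ge-v(y')$, relations (2.5) and (3.5) give $\langle\nu^2,\nu-\nu'\rangle\le0$. Exchanging $\nu$ and $\nu'$ and adding, we get

$$\sum_j(\nu_j+\nu_j')(\nu_j-\nu_j')^2\le0.$$

So $\nu=\nu'$. Call this common limit $\nu^*$. Now (3.4) follows from (2.3) and (2.5), and (b) is (3.5) with $e(y')=0$.

By Theorem 3.2, for each $\epsilon>0$ there is $y(\epsilon)$ with $H_\alpha(\epsilon,y(\epsilon))=(\epsilon,0)$. The shifts $v(y(\epsilon))$ are feasible and tend to $\nu^*$, so $\nu^*\in\mathcal D$. By (b),

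$$\langle(\nu^*)^2,\nu-\nu^*\rangle\ge0\qquad\text{for all }\nu\in\mathcal D.$$

The function $\|\cdot\|_3^3$ is strictly convex and has gradient $3(\nu^*)^2$ at $\nu^*$. Therefore $\nu^*$ is its unique minimizer on $\mathcal D$.

For (c), take $y'\in S(0)$ in (3.3), and put $r=\|H_\alpha(z)\|\le1$. Since $w'\in\mathcal C$, we have $\langle\omega^2,g\rangle\ge-cr\|\omega\|^2$ and $|\chi(g)|\le cr$. Using $\epsilon\le r$ and Lemma 3.1, we find

$$\|\omega\|_3^3\le c\big(r\|\omega\|^2+r^2\|\omega\|+r^3\big).$$

Hence $\|\omega\|\le cr$, and (2.5) finishes the proof. □

We turn to affine problems. Without monotonicity, the limit need not minimize a norm, and the following notion takes the place of least violation.

*Definition 3.4.* Under (P), a shift $\nu\ge0$ is *balanced* if, for some $I$,

$$\tilde\nu^2\in L\cap U_I,\qquad(\mathcal G+\nu)\cap\mathcal C_I\ne\emptyset.\tag{3.6}$$

In other words, the shifted problem has a solution from which one can move indefinitely in the direction $\tilde\nu^2$ through solutions. The zero shift is balanced exactly when the GNCP is solvable.

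**Lemma 3.5.** *Under (P), a vector is the limit of $v(y^k)$ along some vanishing sequence if and only if it is a balanced shift.*

*Proof.* By (2.3), on $Z_1$ we have

$$\operatorname{dist}(\tau\tilde\omega^2-\omega,\mathcal G)\le c\|H_\alpha(z)\|.\tag{3.7}$$

Let $v(y^k)\to\nu$ along a vanishing sequence, so that $\omega^k\to\nu$. We may assume that $\tilde\omega^k\in\mathcal C_I$ for a fixed $I$. Dividing (3.7) by $\tau_k$ shows that $\tilde\nu^2\in L\cap U_I$. Also, (3.7) shows that the distance from $\omega^k$ to the closed polyhedron $\mathcal C_I-\mathcal G$ tends to zero. This gives (3.6).

Conversely, let (3.6) hold, and choose $u\in\mathcal C_I$ with $u-\nu\in\mathcal G$. Then $u+\tau\tilde\nu^2-\nu$ belongs to $\mathcal G$ and has negative part $\nu$. Each of its pairs is either a fixed complementary pair or, up to order, of the form $(u_j+\tau\beta^2,-\beta)$ with $\beta>0$. By continuity in the first case and (2.4) in the second, $\Phi_\alpha\to0$ as $\epsilon\to0$. □

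**Theorem 3.6.** *Assume (P) and (N). Then there is exactly one balanced shift $\nu^*$, and $\nu^*=0$ if and only if the GNCP is solvable. Every vanishing sequence satisfies (3.4) and*

$$\operatorname{dist}(y^k,S(\nu^*))\to0.$$

*Proof.* We divide the proof into four parts. The third uses connectedness in the spirit of Gowda and Sznajder [20].

(i) *The violation is bounded on $Z_1$.* Otherwise, there is a sequence in $Z_1$ with $\|\omega^k\|\to\infty$, $\tilde\omega^k\in\mathcal C_I$, and $\omega^k/\|\omega^k\|\to g\ne0$. Note that $\tau_k\ge1/\alpha$. Dividing (3.7) by $\tau_k\|\omega^k\|^2$ gives $d:=\tilde g^2\in L\cap U_I$. Dividing it by $\|\omega^k\|$ gives $g\in L+U_I$. This contradicts (2.6).

(ii) *There are finitely many balanced shifts.* Suppose that $\nu$ and $\nu'$ satisfy (3.6) with the same $I$. Then

$$d=\tilde\nu^2-(\tilde\nu')^2\in L\cap U_I,\qquad g=\nu-\nu'\in L+U_I,$$

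and $\operatorname{sign}g=\operatorname{sign}\tilde d$. By (2.6), $\nu=\nu'$. So each $I$ contributes at most one shift.

(iii) *There is exactly one.* By Theorem 3.2, $Z_r$ is homeomorphic to a nonempty convex set. By (i), the closures of $\{v(y):z\in Z_r\}$, for $0<r\le1$, are nested nonempty compact connected sets. Their intersection is therefore nonempty and connected. By Lemma 3.5 it is the set of balanced shifts, and by (ii) it is a single point $\nu^*$.

The solvability criterion now follows from the remark after Definition 3.4. Part (i) and Lemma 3.5 give $v(y^k)\to\nu^*$ along every vanishing sequence, and (2.3) gives the rest of (3.4).

(iv) *Distance to $S(\nu^*)$.* Apply Lemma 2.2(b) to

$$\mathcal S(\nu,e')=\{y:e(y)=e',\ w(y)+\nu\in\mathcal C\}$$

at $(\nu^*,0)$. By (2.3), $y\in\mathcal S(\omega-h,e(y))$. Hence

$$\operatorname{dist}(y,S(\nu^*))\le c\big(\|\omega-\nu^*\|+\|H_\alpha(z)\|\big)\tag{3.8}$$

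whenever the right side is small. This completes the proof. □

When (N) fails, a scaled problem can be solvable and still have vanishing sequences with arbitrarily large violations.

**Theorem 3.7.** *Let $A=\mathrm{Id}$ and $t=0$. Suppose that (P) holds and (N) fails. Then there are diagonal matrices $D_1,D_2$, with $D_1D_2$ positive definite, and a vector $\nu\neq0$ with the following property. The problem with mappings $x\mapsto D_1F'x$ and $x\mapsto D_2G'x$ satisfies (P) and is solved by $x=0$, yet for every $\theta\ge0$ it has a vanishing sequence with $v(y^k)\to\theta\nu$.*

*Proof.* Take $I$, $d\ne0$ and $g$ violating (2.6), and choose $u\in U_I$ with $u-g\in L$. After adding a multiple of $d$ to $u$, we may assume that $u$ has the signs of $d$ on the support of $d$.

We define $D=\operatorname{diag}(D_1,D_2)$ pair by pair. Where $d$ is nonzero, scale the nonzero entries of $d$ and $g$ to $1$. The two factors have the same sign. In each other pair, use a common factor $\pm1$ that makes $u$ nonnegative.

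For the new problem, both $L$ and $\mathcal G$ are replaced by $DL$, and (P) persists by its form (2.1). With $\nu=Dg$, we have

$$\tilde\nu^2=Dd\in DL\cap U_I,\qquad Du\in(DL+\nu)\cap\mathcal C_I.$$

Hence every $\theta\nu$ with $\theta\ge0$ is balanced, and Lemma 3.5 applies. □

Under column sufficiency, the residual is a Lipschitz error bound for the shifted problem, although $\nu^*$ does not appear in $H_\alpha$.

**Theorem 3.8.** *Assume (P) and (CS). Then there are $c,r_0>0$ such that*

$$\|v(y)-\nu^*\|+\operatorname{dist}(y,S(\nu^*))\le c\|H_\alpha(z)\|\qquad\text{for all }z\in Z_{r_0}.$$

*Proof.* Let $r=\|H_\alpha(z)\|\le1$. By (2.5) and (3.8), it suffices to show that $\|\omega-\nu^*\|\le cr$.

Take $I$ as in (3.6) for $\nu^*$, and fix $u\in\mathcal C_I$ with $u-\nu^*\in\mathcal G$. Define

$$\omega'=\sqrt{(\nu^*)^2+\alpha\epsilon^2\tilde u}\in\mathcal C.$$

Then $\|\omega'-\nu^*\|\le c\epsilon$ and $\tau(\tilde\omega')^2-\nu^*\in\mathcal G$. By (3.7), the vector

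$$\Delta=(\tau\tilde\omega^2-\omega)-(\tau(\tilde\omega')^2-\omega')$$

satisfies $\operatorname{dist}(\Delta,L)\le cr$.

Write the $i$th pairs of $\omega$ and $\omega'$ as $(\theta_-,\theta_+)$ and $(\theta'_-,\theta'_+)$ with real $\theta,\theta'$, and let $\ell(\theta)=\tau\theta_+^2-\theta_-$. The $i$th pair of $\Delta$ is

$$(\Delta a_i,\Delta b_i)=\big(\ell(\theta)-\ell(\theta'),\ \ell(-\theta)-\ell(-\theta')\big).$$

The function $\ell$ is increasing, with slope at least $1$ outside $[0,1/(2\tau)]$. Therefore

$$\Delta a_i\Delta b_i\le0,\qquad|\theta-\theta'|\le\min\{|\Delta a_i|,|\Delta b_i|\}+\alpha\epsilon^2/2.\tag{3.9}$$

Thus $\Delta$ lies in one of the finitely many cones

$$\Pi=\{(a,b):\pi_ia_i\ge0\ge\pi_ib_i\text{ for all }i\},\qquad\pi\in\{\pm1\}^s.$$

By Lemma 2.2(a), $\Delta$ is within $cr$ of a point of $L\cap\Pi$. By (CS), every pair of that point has a zero entry. So the minimum in (3.9) is at most $cr$. This gives $\|\omega-\omega'\|\le cr$, and hence $\|\omega-\nu^*\|\le cr$. □

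Theorem 3.6 also has a consequence in which no smoothing appears.

**Corollary 3.9.** *Let $M$ be a $P_0$-matrix satisfying (2.2). For every $q$, exactly one of the following holds.*

*(a) The LCP has a solution.*

*(b) There are $x$ and $\xi\ne0$ with $\xi\ge0$, $M\xi\ge0$ and $\xi^\top M\xi=0$, such that*

$$[Mx+q]_i<0\ \text{ if }\xi_i>0,\qquad x_i<0\ \text{ if }[M\xi]_i>0,\qquad\min\{x_i,[Mx+q]_i\}=0\ \text{ otherwise}.$$

*Proof.* If (a) fails, then $\nu^*\neq0$. Take $u\in(\mathcal G+\nu^*)\cap\mathcal C_I$ as in (3.6). The vectors defined by $(\xi,M\xi)=(\tilde\nu^*)^2$ and $(x,Mx+q)=u-\nu^*$ satisfy (b).

Conversely, let (b) hold and put $d=(\xi,M\xi)$. Replacing $x$ by $x+\theta\xi$ with large $\theta$ preserves (b). For $w=(x,Mx+q)$, the vectors $d$ and $w_+$ then lie in a common $\mathcal C_I$, and $w_-$ has the same support as $\tilde d$.

Scale the components of $F$ and $G$ by positive factors so that all nonzero entries of $d$ and $w_-$ become $1$. This preserves solvability, (P), and (2.6). The scaled $w_-$ is a nonzero balanced shift, so Theorem 3.6 excludes (a). □

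Once the supports are fixed, (b) is a system of linear equations and inequalities. Hence, for rational data in this class, unsolvability has a certificate of polynomial size, even when the problem is feasible.

## 4. Algorithm and Convergence Property

We now state the method of [3]. It combines the Newton equation of Qi et al. [21] with the nonmonotone line search of Zhang and Hager [22].

*Algorithm 4.1.*

*Step 1.* Choose $\delta,\gamma\in(0,1)$, $\sigma\in(0,1/2)$, $0\le\eta_{\min}<\eta_{\max}<1$, and $z^0=(\epsilon^0,y^0)\in\Omega$ with $\gamma\epsilon^0<1$. Put $\kappa=2\sigma(1-\gamma\epsilon^0)$, $C_0=T_\alpha(z^0)$, $Q_0=1$, and $k=0$.

*Step 2.* Put $\rho_k=\gamma\min\{1,T_\alpha(z^0),\dots,T_\alpha(z^k)\}$ and solve

$$H_\alpha(z^k)+H_\alpha'(z^k)\Delta z^k=\rho_k(\epsilon^0,0).$$

*Step 3.* Let $\xi_k$ be the largest number $\xi\in\{1,\delta,\delta^2,\dots\}$ with

$$T_\alpha(z^k+\xi\Delta z^k)\le(1-\kappa\xi)C_k.\tag{4.1}$$

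*Step 4.* Put $z^{k+1}=z^k+\xi_k\Delta z^k$. Choose $\eta_k\in[\eta_{\min},\eta_{\max}]$ and set

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+T_\alpha(z^{k+1})}{Q_{k+1}}.$$

Increase $k$ by one and return to Step 2.

Formula (4.2) of [3] has a misplaced parenthesis. Our (4.1) is the rule used in (4.18) and (4.21) of that paper. We omit the test $H_\alpha(z^k)=0$, which is never met because $\epsilon^k>0$.

**Theorem 4.2.** *Under (M) or (P), Algorithm 4.1 is well defined and generates a vanishing sequence from every starting point.*

*Proof.* The descent argument follows [3, 21], with Theorem 3.2 replacing the assumption that an accumulation point exists. Write $T_k=T_\alpha(z^k)$. We show by induction that

$$\epsilon^k\ge\rho_k\epsilon^0>0,\qquad T_k\le C_k.\tag{4.2}$$

This holds for $k=0$. Suppose that it holds for $k$. Step 2 is well defined by Theorem 3.2. Since $\epsilon^k+\Delta\epsilon^k=\rho_k\epsilon^0$, all trial points lie in $\Omega$. Moreover, $\rho_k\epsilon^k\le\gamma\min\{1,T_k\}\sqrt{2T_k}\le2\gamma T_k$, so

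$$\nabla T_\alpha(z^k)^\top\Delta z^k=-2T_k+\rho_k\epsilon^0\epsilon^k\le-2(1-\gamma\epsilon^0)T_k.\tag{4.3}$$

Thus (4.1) holds for all small $\xi$. Then $\epsilon^{k+1}\ge\rho_k\epsilon^0\ge\rho_{k+1}\epsilon^0>0$ and $T_{k+1}\le C_{k+1}\le C_k$, which proves (4.2).

Let $C_k\downarrow C_*$. Since $Q_k\le1/(1-\eta_{\max})$, we have

$$\kappa\xi_kC_k\le C_k-T_{k+1}=Q_{k+1}(C_k-C_{k+1})\to0.\tag{4.4}$$

In particular, $T_k\to C_*$.

Suppose that $C_*>0$. Then $\inf T_k>0$, and hence $\inf\rho_k>0$. By (4.2) and Theorem 3.2, the iterates stay in a compact subset of $\Omega$. The directions are therefore bounded, and the segments $[z^k,z^k+\Delta z^k]$ also lie in a compact subset of $\Omega$. Uniform continuity of $\nabla T_\alpha$ on that set and (4.3) give $\inf\xi_k>0$. This contradicts (4.4). Hence $C_*=0$. □

Combining Theorem 4.2 with Section 3 gives the answer to our question.

**Theorem 4.3.** *Let $\{z^k\}$ be generated by Algorithm 4.1.*

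*(1) Under (M) or (P), for every positive tolerance the test $T_\alpha(z^k)\le\mathrm{tol}$ is passed after finitely many iterations.*

*(2) Under (M), the limits (3.4) hold, where $\nu^*$ is the vector of least $\ell_3$-norm in the closure of the feasible shifts.*

*(3) Under (P) and (N), the limits (3.4) hold with the unique balanced shift $\nu^*$, and $\operatorname{dist}(y^k,S(\nu^*))\to0$. The GNCP is solvable if and only if $v(y^k)\to0$.*

*(4) Under (P) and (CS), $\ \|v(y^k)-\nu^*\|+\operatorname{dist}(y^k,S(\nu^*))=O\big(\sqrt{T_\alpha(z^k)}\big)$.*

*Remark 4.4.* If $\nu^*\ne0$, then (3.4) shows that the iterates have no accumulation point. The convergence theorems of [3] are silent in this case and are not contradicted. A stopping rule should examine $v(y^k)$ as well as $T_\alpha(z^k)$. For nonlinear problems, $\nu^*=0$ means only that arbitrarily small shifts are feasible. An unsolvable example is $F(x)=x$, $G(x)=-\exp(-x)$, $\mathcal K=R_+$.

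## 5. Examples

The following LCPs are treated in closed form.

*Example 5.1.* Let $G(x)=(-2x_2-1,\ 2x_1)$. This problem is monotone and infeasible. If $x_2$ and $G_1$ are shifted by $a$ and $b$, feasibility requires $2a+b\ge1$. Minimizing $a^3+b^3$ and applying Theorem 4.3, we find that every run of the algorithm satisfies

$$x_2^k\to-\frac{\sqrt2}{1+2\sqrt2},\qquad G_1(x^k)\to-\frac1{1+2\sqrt2}.$$

The least Euclidean shift would give $-2/5$ and $-1/5$ instead.

*Example 5.2.* Let $G(x)=(x_2-1,\ x_3+1,\ x_1)$. The only nonzero principal minors of $M$ are the empty one and $\det M=1$. Every principal submatrix of order one or two has nullity one, so (P) and (N) hold.

The point $(0,1,0)$ is feasible. There is no solution, because $x_2\ge1$ would force $x_3=-1$. Hence $M$ lies outside the class of [12] and is not row sufficient. The vector $(1,-1,0)$ shows that it is not column sufficient either.

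The balanced shift is $\nu^*=((0,0,1),(1,0,0))$, so every run has $x_3^k\to-1$ and $G_1(x^k)\to-1$. The certificate in Corollary 3.9 is $\xi=(1,0,0)$, $x=(0,0,-1)$.

*Example 5.3.* Let $G(x)=(-x_2,0)$. Here (P) holds, (N) fails, and $x=0$ is a solution. For any $\beta>0$, the points $x=(\tau\beta^2,\beta)$, $\lambda=(-\beta,0)$ satisfy $T_\alpha\to0$ as $\epsilon\to0$, although $G_1(x)=-\beta$.

*Example 5.4.* Let $G(x)=(x_1-x_2+x_3,\ -1,\ -1)$. The matrix is row sufficient, and $\nu^*=((0,0,0),(0,1,1))$. For $r>0$, put $\beta=\sqrt{2r+r^2}$ and

$$x=\tau\big(\beta^2,(1+r)^2,1\big)+(0,\beta,0),\qquad\lambda=(-\beta,-1-r,-1).$$

Then $\|H_\alpha\|\to r$ as $\epsilon\to0$, while $\|v(y)-\nu^*\|\ge\sqrt{2r}$. Thus (CS) cannot be replaced by (N) in Theorem 3.8.

## 6. Conclusion

Smoothing the penalty in the penalized Fischer-Burmeister function changes the problem that the Newton method solves. Under (M) or (P), the merit function tends to zero regardless of solvability, and the information about solvability moves into the violation of the iterates. Under (M), this violation converges to the least $\ell_3$ shift. Under (P) and (N), it converges to the unique balanced shift, which is zero exactly for solvable problems. Our estimates are in terms of the residual, and we have not bounded the number of iterations needed to reach a given residual.
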